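# The cost of locating the limit of stochastic gradient descent under a local Łojasiewicz condition

Claude

*Autonomous unpublished manuscript*

## Abstract

An and Lu proved that stochastic gradient descent (SGD) with machine learning noise converges linearly to a minimizer inside a ball on which a Łojasiewicz inequality holds. We determine how far this localization can be sharpened. Let $R$ be the radius of the ball and $\kappa$ the condition number. We construct problems satisfying all of their assumptions on which two runs of any algorithm, each using $\varepsilon^{-c\kappa}$ stochastic gradients, end within $\varepsilon R$ of a common minimizer with arbitrarily small probability. This holds although the noise vanishes at the minimizers, and even if the runs share an unlimited random seed. The order of the exponent is optimal: SGD approximates the gradient flow limit in about $\varepsilon^{-2\kappa-2}$ steps. For constant-step SGD that exponent is exact.

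## 1 Introduction

SGD minimizes a loss $F:\mathbb R^d\to[0,\infty)$ through the iteration
$$\theta_{k+1}=\theta_k-\eta\, g(\theta_k;\xi_k),\tag{1.1}$$
where the samples $\xi_k$ are i.i.d. and $\mathbb E\,g(\theta;\xi)=\nabla F(\theta)$. When a model can fit its data, $F$ usually has many zeros, and training selects one of them.

Chatterjee [7] showed that gradient descent converges to a zero in $B(\theta_0,R)$ if $|\nabla F|^2\ge\alpha F$ on that ball and $F(\theta_0)$ is small enough. An and Lu [2] carried this over to SGD, using Wojtowytsch's model [15] in which the noise variance is bounded by a multiple of the loss. They stress that their theorem also says where the limit is. One would like to replace the ball by a much smaller region, for instance a neighborhood of the gradient flow limit or of the zero nearest to $\theta_0$.

There are two reasons to expect this to be cheap. First, the noise disappears on the zero set, so reaching some zero to accuracy $\varepsilon R$ takes only $O(\kappa^2\log(1/\varepsilon))$ steps as $\varepsilon\to0$. Second, an algorithm with a fixed random seed can round its iterates to suppress small discrepancies, as in replicable learning [10].

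In this work we show that neither helps. Theorem 3.1 says that no algorithm can single out a minimizer to accuracy $\varepsilon R$ with $\varepsilon^{-c\kappa}$ stochastic gradients, whichever minimizer it aims for. In particular, shrinking the ball by a fixed factor already costs $e^{c\kappa}$ gradients. Theorem 4.1 gives an upper bound with an exponent of the same order, and Proposition 4.2 shows that this exponent is exact for SGD.

### Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The unit sphere of $\mathbb R^D$ is $\mathbb S$, and $\mathsf d$ is its geodesic distance. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on a dimension.

## 2 Preliminaries

We use the assumptions of [2], with $R\ge2$.

**Assumption 1** (local Łojasiewicz condition). $|\nabla F|^2\ge\alpha F$ on $B(\theta_0,R)$, and $4F(\theta_0)<\alpha R^2$.

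**Assumption 2** (smoothness). $\nabla F$ is $C_L$-Lipschitz.

**Assumption 3** (confinement). $F\ge M_0>0$ on $B(\theta_0,R)\setminus B(\theta_0,R-1)$.

We impose Assumption 2 on all of $\mathbb R^d$, which only strengthens the lower bound. The condition number is $\kappa=2C_L/\alpha\ge1$.

Two standard facts will be used. If $H\ge0$ has an $L$-Lipschitz gradient, then
$$|\nabla H|^2\le2LH,\qquad H(z')\le2H(z)+L|z-z'|^2.\tag{2.1}$$
Suppose also that $|\nabla H|^2\ge\alpha H$ on a ball about $z$ of radius greater than $2\sqrt{H(z)/\alpha}$. Then the gradient flow from $z$ converges to a zero $z_*$, and
$$|z(t)-z_*|\le2\sqrt{H(z)/\alpha}\;e^{-\alpha t/2}.\tag{2.2}$$
As in [7], this follows by integrating $\frac{d}{dt}H\le-\alpha H$ and $\frac{d}{dt}\sqrt H\le-\frac{\sqrt\alpha}{2}|\dot z|$.

### Stochastic gradients

**Assumption 4** (machine learning noise). For every $\theta$,
$$\mathbb E\,g(\theta;\xi)=\nabla F(\theta),\qquad \mathbb E|g(\theta;\xi)-\nabla F(\theta)|^2\le\sigma F(\theta).$$

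A *problem* is a pair $(F,g)$. An *algorithm* is a measurable, possibly randomized, rule that makes $N$ adaptive queries anywhere in $\mathbb R^d$ and outputs a point. Each query $\theta$ is answered by $g(\theta;\xi)$ with a fresh sample.

Two *runs* use the same problem and independent samples. They may share part or all of their internal randomness. They *$\varepsilon$-agree* if some zero of $F$ lies within $\varepsilon R$ of both outputs.

### Comparison to previous results

- Ahn et al. [1] introduced the study of how far two runs of an optimization method can differ, and Zhang et al. [17] continued it. They treat convex and convex-concave problems, with oracle errors that need not vanish at the solution. The costs they find are polynomial.
- Lower bounds for finding some minimizer under Łojasiewicz conditions [13, 16] are polynomial in $\kappa$. Kassing and Kruse [11] obtain optimal asymptotic rates for SGD under multiplicative noise. These results do not address which minimizer is found.
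- Boumal, Criscitiello and Rebjock [6] show that the gradient flow limit depends smoothly on the initial point when the loss is smooth and the inequality is global. Our bounds concern what follows from $\alpha$ and $C_L$ alone.
- Replicability [9, 10] allows a shared seed and asks for identical outputs. We ask only for approximate agreement, which SGD achieves at a dimension-free cost.

Several ingredients of the proof are borrowed. Hiding a hard function behind a random isometry is standard, see [3]. Geometrically shrinking blocks appear in [16]. Our zero set is a snowflake embedding in the spirit of Assouad [4], and we smooth the loss following Lasry and Lions [12]. The use of hypercontractivity to limit agreement between correlated observers follows Bogdanov and Mossel [5], and [9] relates replicability to isoperimetry.

## 3 Main result

**Theorem 3.1.** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Let $R\ge2$, $\kappa=2C_L/\alpha\ge\kappa_0$, $0<\varepsilon\le\varepsilon_0$, $\sigma\ge\varepsilon^{c\kappa}C_L$ and $\delta>0$. Then there are a dimension $d$ and a probability distribution on problems in $\mathbb R^d$ such that:*

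1. *Every problem satisfies Assumptions 1–4, with $\theta_0=0$, $M_0=\alpha R^2/100$ and $F(\theta_0)\le\varepsilon^{1/6}\alpha R^2$.*
2. *For every algorithm with $N\le\varepsilon^{-c\kappa}$ queries, two runs on a problem drawn from this distribution $\varepsilon$-agree with probability at most $\delta$.*

Since $M_0$ is fixed and $F(\theta_0)\to0$ with $\varepsilon$, the convergence theorem of [2] applies to these problems for small $\varepsilon$. On the other hand, take any measurable rule that assigns a zero to each problem. By part 2 and Jensen's inequality, no algorithm within the budget lands within $\varepsilon R$ of that zero with probability above $\sqrt\delta$.

The geometric input is a loss whose zero set is a sphere with its small distances greatly magnified. It is constructed in the appendices.

**Proposition 3.2.** *There are absolute constants $\lambda,c_0\in(0,1/2)$ and $n_0$ with the following property. Let $n\ge n_0$ and $D\ge2$ be integers, and let $K$ be a positive multiple of $10$. Put $Q=3^{nK}$ and $\alpha_0=c_0/n$. For some $m\ge D$ there are an orthogonal action of $O(D)$ on $\mathbb R^m$, an invariant function $H\ge0$, and equivariant maps $\Gamma,\Gamma_0:\mathbb S\to B(0,1/20)$ such that:*

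*(i) $\nabla H$ is $1$-Lipschitz, and $|\nabla H|^2\ge\alpha_0H$ on $B(0,4)$.*

*(ii) The zero set of $H$ is $\Gamma(\mathbb S)$, and $|\Gamma(s)-\Gamma(s')|\ge c_0\lambda^K\min\{1,Q\,\mathsf d(s,s')\}$.*

*(iii) $\Gamma_0$ is $CQ^{1/10}$-Lipschitz, and $H\circ\Gamma_0\le C\lambda^{K/5}\alpha_0$.*

**Proof of Theorem 3.1.** The argument has three steps.

1. We hide $H$ behind a Gaussian parameter $X$. Each stochastic gradient is a scalar times a vector computed from a noisy copy of $X$.
2. The scalars carry arbitrarily precise information near the zero set. We replace them by guesses, at a cost independent of $D$.
3. Agreement then forces two noisy views of $X$ to select nearly the same point of $\mathbb S$. This is exponentially unlikely in $D$.

By scaling we may take $R=1$, $C_L=2$ and $\alpha=4/\kappa$, provided we prove $F\ge M_0$ for all $|\theta|\ge1/2$. Let $n=\lfloor c_0\kappa/16\rfloor$, so that $4\alpha\le\alpha_0\le8\alpha$. Let $K$ be the largest multiple of $10$ with $c_0\lambda^K\ge10\varepsilon$. Then $\lambda^K\le C\varepsilon$ and $Q\ge\varepsilon^{-c\kappa}$. Taking $\kappa_0$ large, we may assume that $Q$ exceeds any fixed power of $\kappa/\varepsilon$. Set
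$$a=Q^{-1/4},\qquad b=Q^{-1/8},\qquad r_0=\varepsilon\sqrt{\alpha_0}/10.$$
It suffices to treat $\sigma\ge b$ and $1\le N\le Q^{1/4}$. The integer $D$ is chosen last.

**Step 1: the problems.** Let $d=16m$, and let $X=(v,V)\in\mathbb R^D\times\mathbb R^{d\times m}$ have independent standard Gaussian entries. Define
$$U_X=V(V^\top V)^{-1/2},\qquad \iota_X(\theta)=\Gamma_0(v/|v|)+U_X^\top\theta,$$
$$h_X(\theta)=H(\iota_X(\theta))+\tfrac12|\theta-U_XU_X^\top\theta|^2+\tfrac12(|\theta|-2)_+^2 .$$
The gradient of $h_X$ is $2$-Lipschitz, and $|\nabla h_X|^2\ge\alpha_0h_X$ on $B(0,2)$.

If $h_X(\theta)\le\alpha_0/100$, then $|\iota_X(\theta)|\le3$. Applying (2.2) to $H$ gives
$$\operatorname{dist}(\iota_X(\theta),\Gamma(\mathbb S))\le2\sqrt{h_X(\theta)/\alpha_0},\qquad |\theta|\le\tfrac1{10}+\tfrac15+\tfrac{\sqrt2}{10}<\tfrac12.\tag{3.1}$$

Call $X$ *regular* if $|v|/\sqrt D$ and all singular values of $V/\sqrt d$ lie in $[1/2,2]$. The singular values of $V$ lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [8, Theorem II.13]. Hence $X$ is regular with probability tending to one as $D\to\infty$.

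A *noisy copy* of $X$ is $X'=X+aY$, where $Y$ is an independent standard Gaussian. The polar factor is Lipschitz in operator norm on matrices with singular values in $[1/4,3]$, as the power series for $(V^\top V)^{-1/2}$ shows. So when $X$ and $Y$ are regular,
$$\|U_X-U_{X'}\|+|\iota_X(0)-\iota_{X'}(0)|\le CaQ^{1/10}\le b.\tag{3.2}$$
The left side never exceeds $3$. Thus, for regular $X$ and large $D$, its mean square over $Y$ is at most $2b^2$. Consequently
$$\mathbb E_Y|\nabla h_{X'}-\nabla h_X|^2\le Cb^2(1+|\theta|)^2,\qquad \mathbb E_Y|h_{X'}-h_X|\le Cb(1+|\theta|)^2.\tag{3.3}$$

Draw $r$ uniformly from $[r_0,2r_0]$, independently of $X$. Put $\bar h=\mathbb E_Yh_{X+aY}$ and $\omega=(1-r/\sqrt{\bar h})_+$, with $\omega=0$ where $\bar h=0$. The problem indexed by $(X,r)$ is
$$F=\big(\sqrt{\bar h}-r\big)_+^2,\qquad g(\theta;\xi)=\tau\,\omega(\theta)\,\nabla h_{X+aY}(\theta).\tag{3.4}$$
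Here $\xi=(\tau,Y)$, and $\tau$ is an independent uniform variable on $[1-b,1+b]$. Since $\nabla F=\omega\nabla\bar h$, the oracle is unbiased. Note also that $\omega^2\bar h=F$.

We check the assumptions for regular $X$.

*Smoothness.* The gradient $\nabla F$ is continuous and vanishes where $F=0$. Almost everywhere on $\{F>0\}$,
$$\nabla^2F=\omega\nabla^2\bar h+(1-\omega)\frac{\nabla\bar h\,\nabla\bar h^\top}{2\bar h}.$$
By (2.1), this has norm at most $2$.

*Łojasiewicz condition.* On $B(0,1)$, (3.3) gives
$$|\bar h-h_X|+|\nabla\bar h-\nabla h_X|\le Cb\le\sqrt{\alpha_0}\,r_0^2/10.$$
Where $\bar h>r^2$, it follows that $|\nabla\bar h|^2\ge\alpha_0\bar h/4$. Hence $|\nabla F|^2\ge\alpha F$ on the ball. Also $F(0)\le\bar h(0)\le C\varepsilon^{1/5}\alpha\le\varepsilon^{1/6}\alpha$.

*Confinement.* The bound (3.1) holds for every noisy copy. So $|\theta|\ge1/2$ implies $\bar h\ge\alpha_0/100$, and then $F\ge\alpha_0/400\ge\alpha/100$.

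*Noise.* Where $\omega>0$, we have $\bar h\ge\max\{r_0^2,\frac12(|\theta|-2)_+^2\}\ge cr_0^2(1+|\theta|)^2$. Therefore
$$\mathbb E|g-\nabla F|^2\le C\omega^2b^2\big((1+|\theta|)^2+\bar h\big)\le Cb^2r_0^{-2}F\le bF.$$

The distribution in the theorem is the law of (3.4) conditioned on $X$ being regular, and part 1 is proved. Until the last line of the proof we work without this conditioning.

Let $X_1,\dots,X_N$ be the noisy copies used by the first run, and let $\hat\theta$ be its output. Draw one more copy $X_0$ and set $z=\iota_{X_0}(\hat\theta)$. Define $z'$ in the same way for the second run, and let
$$\mathcal E=\{\text{for some }s\in\mathbb S,\text{ both }z\text{ and }z'\text{ lie within }3\varepsilon\text{ of }\Gamma(s)\}.$$
For regular $X$, a zero $\theta_*$ of $F$ has $|\theta_*|<1/2$ and $h_X(\theta_*)\le9r_0^2$. By (3.1), $\iota_X(\theta_*)$ is within $\varepsilon$ of $\Gamma(\mathbb S)$. Together with (3.2) and $b\le\varepsilon$, this gives
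$$\mathbb P(\text{the runs }\varepsilon\text{-agree},\ X\text{ regular})\le\mathbb P(\mathcal E)+2\,\mathbb P(X\text{ not regular}).\tag{3.5}$$

**Step 2: guessing the scalars.** Condition on the shared seed. Fix $t\in(0,1/2)$ and consider the measure
$$\nu=\delta_0+\mathbf 1_{[t/2,2]}(x)\frac{dx}{bx},\qquad\text{of total mass }A=1+b^{-1}\log(4/t).$$
Call a query *exceptional* if $0<\omega<t$ there. At any other query, the law of the scalar $\tau\omega$ is dominated by $\nu$.

A *blind run* replaces these scalars by independent draws from $\nu/A$. Given $X$, $r$ and the noisy copies, the law of the first $k$ scalars of a true run, restricted to the event that those $k$ queries are not exceptional, is at most $A^k$ times the blind law.

The queries of a blind run do not depend on $r$. A fixed point $\theta$ is exceptional only if $(1-t)\sqrt{\bar h(\theta)}<r<\sqrt{\bar h(\theta)}$, which has probability at most $4t$ over $r$. Splitting according to the first exceptional query of each run, we obtain
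$$\mathbb P(\mathcal E)\le8NA^Nt+A^{2N}\,\mathbb P_{\rm blind}(\mathcal E).\tag{3.6}$$
Since $A$ grows only logarithmically in $1/t$, we can fix $t$ so that the first term is at most $\delta/4$. Neither $t$ nor $A$ depends on $D$.

**Step 3: blind runs rarely agree.** Let $O\in O(D)$ act on parameters by $(v,V)\mapsto(Ov,VO^\top)$, using its action on $\mathbb R^m$ in the second entry. Applied to all copies at once, this preserves their joint law and each function $h_{X_k}$. It therefore leaves the blind output unchanged, while it replaces $z$ by $Oz$. So the law of $z$ is $O(D)$-invariant.

For $w\in\mathbb S$, let $E_w$ be the event that $|z-\Gamma(s)|\le3\varepsilon$ for some $s$ with $\mathsf d(s,w)\le1$. Define $E_w'$ using $z'$. Write $\mu(u)$ for the normalized measure of a cap of geodesic radius $u$.

By Proposition 3.2(ii), the points $s$ with $|z-\Gamma(s)|\le3\varepsilon$ are within $1/Q$ of each other. By invariance, the probability of $E_w$ does not depend on $w$. Averaging over $w$ gives
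$$\mathbb P_{\rm blind}(E_w)\le\mu(1+1/Q).$$

We now use Gaussian hypercontractivity [14]. If $X,S$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
$$\|\mathbb E[\varphi(S)\mid X]\|_{L^2}\le\|\varphi(S)\|_{L^{1+\rho^2}}.$$
Let $S$ be the standardized mean of $X_0,\dots,X_N$, so that $\rho^2=(1+a^2/(N+1))^{-1}$. The deviations of the copies from their mean are independent of $(X,S)$. Hence $\mathbb P_{\rm blind}(E_w\mid X,S)=\varphi(S)$ for some $0\le\varphi\le1$. The two runs are independent given $X$, so
$$\mathbb P_{\rm blind}(E_w\cap E_w')\le\mathbb P_{\rm blind}(E_w)^{1+\gamma},\qquad\gamma=\frac{1-\rho^2}{1+\rho^2}\ge\frac{a^2}{5N}\ge\frac{Q^{-3/4}}5.$$

On $\mathcal E$, the event $E_w\cap E'_w$ occurs for all $w$ in some cap of radius $1$. The inequality $\sin(ux)\le u\sin x$, for $u\ge1$ and $0\le ux\le\pi$, gives $\mu(1+1/Q)\le e^{D/Q}\mu(1)$. The standard cap estimate gives $\mu(1+1/Q)\le\mu(\pi/3)\le e^{-D/8}$. Averaging over $w$ once more,
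$$\mathbb P_{\rm blind}(\mathcal E)\le\frac{\mu(1+1/Q)^{1+\gamma}}{\mu(1)}\le\exp\Big(\frac DQ-\frac{D}{40Q^{3/4}}\Big)\le e^{-D/Q}.$$

This bound is uniform over algorithms and seeds. For large $D$, the right side of (3.5) is therefore at most $\delta/2$, and $X$ is regular with probability at least $1/2$. Conditioning on regularity proves part 2. ∎

**Remark 3.3.** The theorem rules out dimension-free improvements under Assumptions 1–4, which is the setting of [2]. The dimension we use is very large. The losses are not network losses, and $g(\cdot\,;\xi)$ is not claimed to be a gradient field. We do not determine the best constant $c$.

## 4 Locating the limit with small step sizes

A Grönwall estimate shows that plain SGD attains the order of the exponent in Theorem 3.1. Let $\bar\theta(t)$ be the gradient flow from $\theta_0$, and let $\bar\theta_*$ be its limit.

**Theorem 4.1.** *Suppose that Assumptions 1, 2 and 4 hold and that $16F(\theta_0)\le\alpha R^2$. Let $0<\varepsilon<1$, $0<\eta\le1/C_L$ and $N=\lceil\kappa\log(1/\varepsilon)/(\eta C_L)\rceil$. Then*
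$$\mathbb P\big(|\theta_N-\bar\theta_*|>\varepsilon R\big)\le60\,\eta\,(\sigma+\eta C_L^2)\,\varepsilon^{-2\kappa-2}.$$

For $\sigma\le C_L$, two runs therefore $\varepsilon$-agree with probability $0.99$ after $O(\kappa\,\varepsilon^{-2\kappa-2}\log(1/\varepsilon))$ steps. In the range of Theorem 3.1, the optimal dimension-free cost of agreement is thus $\varepsilon^{-\Theta(\kappa)}$, with or without a shared seed.

**Proof.** Scale so that $C_L=R=1$. Let $e_k=\theta_k-\bar\theta(k\eta)$, frozen from the first time its norm exceeds $\varepsilon/2$. By (2.1), $|\nabla F|\le1/2$ along the flow, so the Euler truncation error is at most $\eta^2$. Before the freezing time, (2.1) also gives $F(\theta_k)\le1$. Thus $u_k=(\mathbb E|e_k|^2)^{1/2}$ satisfies
$$u_{k+1}^2\le\big((1+\eta)u_k+\eta^2\big)^2+\eta^2\sigma .$$
By induction,
$$\frac{u_N}{(1+\eta)^N}\le\sum_{k\ge1}\frac{\eta^2}{(1+\eta)^k}+\Big(\sum_{k\ge1}\frac{\eta^2\sigma}{(1+\eta)^{2k}}\Big)^{1/2}\le\eta+\sqrt{\eta\sigma}.$$
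We have $(1+\eta)^N\le e\,\varepsilon^{-\kappa}$, and (2.2) gives $|\bar\theta(N\eta)-\bar\theta_*|\le\varepsilon/2$. By Markov's inequality, the probability in question is at most $4u_N^2/\varepsilon^2$. Since $8e^2<60$, the claim follows. ∎

The theorem locates SGD within $O(\eta^{1/(2\kappa+2)})$ of $\bar\theta_*$. No larger power of $\eta$ is possible, even in the plane.

**Proposition 4.2.** *Let $C_L=1$, $\kappa>1$, $\sigma>0$ and $\gamma>1/(2\kappa+2)$. There is a problem in $\mathbb R^2$, independent of $\eta$, that satisfies Assumptions 1–4 and $16F(\theta_0)\le\alpha R^2$, and for which*
$$\lim_{\eta\to0}\mathbb P\Big(\liminf_{k\to\infty}|\theta_k-\bar\theta_*|\ge\eta^\gamma\Big)=1.$$

**Proof.** Choose $1/\kappa<\mu<\ell<1$ with $\gamma(1+\ell/\mu)>1/2$. Let $\varphi$ be smooth, even, nonincreasing on $[0,\infty)$ and eventually constant, with $\varphi(u)=-\ell u^2/2$ for $|u|\le1$ and $-\ell\le\varphi''\le1-\ell$. Take $\theta_0=(0,1)$ and
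$$F(x,y)=\frac\mu2y^2+\tau^2y^2\varphi\Big(\frac{x}{\tau y}\Big)+\frac\mu2(|x|-1)_+^2,$$
extended continuously to $y=0$. Fix $R$ large, and then $\tau$ small.

Almost everywhere, $-\ell\le F_{xx}\le1-\ell+\mu$, $F_{xy}=O(\tau)$ and $F_{yy}=\mu+O(\tau^2)$. So $\nabla F$ is $1$-Lipschitz. Also $F_y=(\mu+O(\tau^2))y$, and inside the ball the middle term does not depend on $x$ when $|x|>1$. Hence $|\nabla F|^2\ge(2\mu-O(\tau^2))F\ge\alpha F$ there. The zero set is $[-1,1]\times\{0\}$, so Assumption 3 holds, and $\bar\theta_*=0$.

Let the noise be $(\pm by,0)$ with a fair sign when $|x|\le\tau|y|$, and zero elsewhere. With $b^2=\sigma\mu/4$, Assumption 4 holds. Until SGD leaves this cone,
$$y_k=(1-\eta\mu)^k,\qquad x_{k+1}=(1+\eta\ell)x_k\pm\eta by_k .$$
Let $k$ be the last index with $\tau(1-\eta\mu)^k\ge\eta^\gamma$. By the Lindeberg central limit theorem, the solution of the linear recursion at time $k$ is asymptotically normal. Its standard deviation has order $\eta^{1/2-\gamma\ell/\mu}$, which is much larger than $\eta^\gamma$. So with probability tending to one, SGD leaves the cone by time $k$, at a point with $|x|\ge\eta^\gamma$.

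Outside the cone there is no noise, $y$ decreases, and a step cannot bring $|x|$ below $\min\{|x|,1\}$. The iterates therefore stay outside the cone and keep $|x|\ge\eta^\gamma$. ∎

## Appendix A. One magnifying block

Notation in the appendices is local. Throughout, $n$ is large.

Let $\mathsf d$ be a constant multiple of the geodesic distance on $\mathbb S$. Suppose that smooth maps $\phi_0,\dots,\phi_n$ from $\mathbb S$ into Euclidean unit spheres satisfy
$$c\le\frac{|\phi_j(s)-\phi_j(s')|}{\min\{1,3^j\mathsf d(s,s')\}}\le2,\qquad|\phi_j'|=3^j,\qquad|\phi_j''|\le2\cdot9^j.\tag{A.1}$$
Derivatives in $s$ are always taken along unit-speed geodesics.

A block has an input $u$ with $|u|\le n$, a real clock $y$, and vectors $x=(x_0,\dots,x_n)$. The loss drives the clock to $2n$, which switches on finer and finer maps $\phi_j$. If $x$ is torn between several values of $s$, the clock is driven backward instead. This is what excludes spurious critical points.

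Define the amplitudes $\rho_j(y)=(1-e^{j-y})_+$ for $j<n$ and $\rho_n(y)=(y-n)_+$. Their derivatives are set to zero where $\rho_j=0$. Then
$$\sum_j\big(\rho_j'^2+\rho_j|\rho_j''|\big)\le C.\tag{A.2}$$
Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$. Put
$$e_j(s)=\tfrac12|x_j|^2+\tfrac12\rho_j^2-\rho_j^2\,\psi\big(\langle x_j,\phi_j(s)\rangle/\rho_j\big),\qquad e=\sum_je_j,$$
where the last term of $e_j$ is zero if $\rho_j=0$. We always have $e_j\ge\frac12(|x_j|-\rho_j)^2$, and $e_j=\frac12|x_j-\rho_j\phi_j|^2$ when $|x_j|\le2\rho_j$. So $e_j$ vanishes exactly when $x_j=\rho_j\phi_j(s)$.

For $\rho>0$, the function $\rho^2\psi(t/\rho)$ has bounded Hessian and a gradient of size $O(\rho)$. By (A.2), $\nabla_{(y,x)}e$ is therefore $C$-Lipschitz.

The input enters through
$$q(s)=\sqrt{1+|u-n\phi_0(s)|^2}-1,\qquad p(s)=\nabla_uq=\frac{u-n\phi_0(s)}{1+q(s)}.$$
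Both are $n$-Lipschitz in $s$, with $q\le2n$ and $|p|\le1$. Where $|u-n\phi_0|\le1$, we have $q''\ge2^{-3/2}n^2-2n\ge cn^2$.

For a small absolute constant $\beta$, set
$$A(y)=\frac{\beta^8}{2n}(y-2n)^2,\qquad W(y)=2+\tanh(y/n),$$
$$\ell(s;u,y,x)=A(y)+W(y)q(s)+e(s),\qquad G=\min_s\ell .$$

**Lemma A.1.** *Let $\mathbb E$ denote the average over a finitely supported probability measure $\pi$ on the minimizers of $\ell$. Put $g=\mathbb E\nabla_{(y,x)}\ell$ and $P=\mathbb Ep$.*

*(a) We have $G\le Cn(1+|g|^2)$.*

*(b) Let $\vartheta\in\mathbb S$, and let $\Pi$ project onto the tangent space of $\phi_0(\mathbb S)$ at $\phi_0(\vartheta)$. Suppose that*
$$h:=|g|+|u-n\phi_0(\vartheta)|+|\Pi P|\le\beta^{10}.$$
*Then $G\le Cnh^2$, $|P|\le Ch$ and $|\rho_n-n|\le n/4$. Moreover, $\pi$ is a point mass at some $s_0$, and*
$$g_{x_n}=x_n-\rho_n\phi_n(s_0),\qquad|\Pi'x_n|=|\Pi'g_{x_n}|\le Ch/n,$$
*where $\Pi'$ projects onto the tangent space of $\phi_n(\mathbb S)$ at $\phi_n(s_0)$.*

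**Proof.** The constants below are independent of $\beta$, except where we bound $y-2n$, $\rho_n$ or $A$ through $A'$. Write
$$\gamma(s)=(\rho_j\phi_j(s))_j,\qquad v_j=\mathbb E|\phi_j-\mathbb E\phi_j|^2,\qquad\Delta^2=\sum_j\rho_j^2v_j,\qquad V=\sum_j\rho_j\rho_j'v_j .$$

If $|x_j|\le2\rho_j$, then
$$g_{x_j}=x_j-\rho_j\mathbb E\phi_j,\qquad \mathbb E\,\partial_ye_j=\rho_j\rho_j'v_j-\rho_j'\langle g_{x_j},\mathbb E\phi_j\rangle.$$
Otherwise $|g_{x_j}|\ge|x_j|/2\ge\rho_j$. In that case $e_j$ and $|x_j-\rho_j\phi_j|^2$ are $O(|g_{x_j}|^2)$, while $\partial_ye_j$ and $\rho_j\rho_j'v_j$ are $O(\rho_j'|g_{x_j}|)$. Summing over $j$ with (A.2) gives
$$|x-\mathbb E\gamma|\le C|g|,\qquad\big|e(s)-\tfrac12|x-\gamma(s)|^2\big|\le C|g|^2\quad\text{for all }s,\tag{A.3}$$
$$|A'+W'\,\mathbb Eq+V|\le C|g|,\tag{A.4}$$
$$G\le A+3\,\mathbb Eq+\tfrac12\Delta^2+C|g|^2.\tag{A.5}$$

*Part (a).* We have $0\le W'\mathbb Eq\le2$ and $V\ge0$. If $y\ge0$ then $A'\ge-2$, and if $y<0$ then $V=0$. In both cases (A.4) gives $|A'|,V\le2+C|g|$. Hence $\rho_n\le Cn(1+|g|)$ and $A\le Cn(1+|g|^2)$. Since $\Delta^2\le n+\rho_nV$, the claim follows from (A.5).

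*Part (b).* Let $J=\min\{n,\lfloor y\rfloor-1\}$ if $y\ge1$, and $J=0$ otherwise. Put $\bar\rho=\max\{1,y-n\}$ and $\Omega=\max\{n,3^J\}$. Only levels $j\le J+1$ are switched on, so
$$|\gamma'|\le C\bar\rho\,\Omega,\qquad|\gamma''|\le C\bar\rho\,\Omega^2.$$
If $y\ge1$, then $\rho_J\ge c\bar\rho$ and $\rho_J\rho_J'\ge c$. If $\Omega=n$, then $\bar\rho=1$.

*Step 1.* We find $s_0\in\operatorname{supp}\pi$ with
$$\pi\{\Omega\,\mathsf d(s,s_0)>\beta\}\le\beta,\qquad|u-n\phi_0(s_0)|\le C\beta.\tag{A.6}$$
For $\mathsf d(s,\vartheta)\le1/2$, Taylor's formula and (A.1) show that $\Pi$ retains at least half the length of $\phi_0(s)-\phi_0(\vartheta)$. Hence
$$|p(s)|\le2|\Pi p(s)|+3h\qquad\text{when }\mathsf d(s,\vartheta)\le1/2.\tag{A.7}$$

Suppose first that $3^J\le\beta^2n$. Then $|x_j|\le2$ for all $j$ by (A.3). Writing $r=|u-n\phi_0(s)|$, we get
$$|e(s)-e(\vartheta)|\le C3^J\min\{1,\mathsf d(s,\vartheta)\}\le C\beta^2(r+h).$$
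Comparing a minimizer $s$ with $\vartheta$ yields
$$c\min\{r,r^2\}\le q(s)\le h^2+C\beta^2(r+h).$$
So $r\le C\beta^2$ at every minimizer, and (A.6) holds for any $s_0$ in the support.

Suppose next that $3^J>\beta^2n$, so that $y\ge1$. By (A.4), $y\le3n$ and $V+W'\mathbb Eq\le3\beta^8$. Thus $v_J\le C\beta^8$ and $\mathbb Eq\le C\beta^8n$. By (A.1) and Markov's inequality, some $s_0$ in the support satisfies
$$\pi\{3^J\mathsf d(s,s_0)>\beta^3\}\le C\beta^2.$$
Since $\Omega\le\beta^{-2}3^J$, this gives the first half of (A.6). It follows that $q(s_0)\le2\mathbb Eq+\beta$, whence $\mathsf d(s_0,\vartheta)\le1/2$. It also follows that $|p(s_0)-P|\le3\beta$. Now (A.7) gives $|p(s_0)|\le C\beta$, which implies the second half.

*Step 2.* We show that the whole support is close to $s_0$. Let $E=Wq+e$ and $E_*=\min E$. On the support, $|x-\gamma(s)|^2\le2E_*+C|g|^2$. Splitting the average according to (A.6), we obtain
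$$\mathbb E|\gamma(s)-\gamma(s_0)|^2\le C\beta^2\bar\rho^2+C\beta(E_*+|g|^2).$$
Evaluating $E$ at $s_0$ and using (A.3) gives $E_*\le C\beta^2\bar\rho^2+C\beta E_*$. Hence $E_*\le C\beta^2\bar\rho^2$.

Every support point $s$ therefore satisfies $\Omega\,\mathsf d(s,s_0)\le C\beta$. When $\Omega=n$, this follows from $q(s)\le E_*$. Otherwise it follows from $\rho_J|\phi_J(s)-\phi_J(s_0)|\le C\beta\bar\rho$.

*Step 3.* On the shortest geodesic between two support points $s,s'$, we now have $|u-n\phi_0|\le C\beta$ and $|x-\gamma|\le C\beta\bar\rho$. There, the function $\tilde E=Wq+\frac12|x-\gamma|^2$ satisfies
$$\tilde E''\ge cn^2+|\gamma'|^2-C\beta\bar\rho^2\Omega^2\ge c\bar\rho^2\Omega^2.$$
The midpoint has $E\ge E_*$, so
$$\bar\rho^2\Omega^2\,\mathsf d(s,s')^2\le C\sup|E-\tilde E|\le C|g|^2.\tag{A.8}$$

Consequently $\Delta\le Ch$, and $V\le C\Delta\le Ch$ by (A.2). Also $|p(s)-P|\le Ch$ on the support, so (A.7) gives $|p(s)|\le Ch$ there. Thus $|P|\le Ch$ and $\mathbb Eq\le Ch^2$. Now (A.4) gives $|A'|\le Ch$, and (A.5) gives $G\le Cnh^2$.

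Moreover, $|y-2n|\le C\beta^{-8}hn\le n/4$. All amplitudes are then at least $1/2$, so $|x_j|\le2\rho_j$ for every $j$ by (A.3). Hence $E=\tilde E$, and (A.8) makes $\pi$ a point mass at $s_0$.

Finally, the condition $E'(s_0)=0$ reads, in every direction,
$$\rho_n\langle x_n,\phi_n'\rangle=-\sum_{j<n}\rho_j\langle g_{x_j},\phi_j'\rangle-Wn\langle P,\phi_0'\rangle .$$
The right side is $O(3^nh)$ and $|\phi_n'|=3^n$. Therefore $|\Pi'x_n|\le Ch/n$. ∎

## Appendix B. Proof of Proposition 3.2

We chain $K$ blocks, prove the Łojasiewicz inequality for the resulting nonsmooth function, and then smooth it.

**The chain.** In block $i=1,\dots,K$, multiply the geodesic distance by $3^{(i-1)n}$ and use the tensor powers
$$\phi_j(s)=s^{\otimes k},\qquad k=9^{(i-1)n+j}.$$
Here $k$ is odd, and $\langle s^{\otimes k},s'^{\otimes k}\rangle=\cos^kt$ for points at angle $t$. On $[0,\pi]$, the quantity $1-\cos^kt$ is comparable to $\min\{1,kt^2\}$. The first two derivatives of $s^{\otimes k}$ in the angle have squared norms $k$ and $3k^2-2k$. So (A.1) holds, independently of $D$. The last map of each block is the first map of the next.

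To start the chain, define on $\mathbb R^D\times\mathbb R$
$$B(\zeta,t)=w^2+(w+\tanh t)^2,\qquad w=\frac{|\zeta|^2-1}{|\zeta|^2+1}.$$
Its first two derivatives are bounded, and its zero set is $\mathbb S\times\{0\}$. At a critical point, $w=-\tanh t>-1$, so $\zeta\ne0$, and the radial derivative then forces $w=0$. Thus every critical point is a zero. Near the zeros, $(w,w+\tanh t)$ is a submersion. Hence $B\le C|\nabla B|^2$ on any ball of fixed radius about the origin. The constant is independent of $D$, because $B$ depends only on $(|\zeta|,t)$.

The variables are $z=(z^0,\dots,z^K)$, where $z^0=(\zeta_0,t)$ and $z^i=\lambda^i(y_i,x_i)$. The output of block $i$ is its last vector $\zeta_i=x_{i,n}$. Its input is
$$u_i=n\,\chi(|\zeta_{i-1}|/n)\,\frac{\zeta_{i-1}}{|\zeta_{i-1}|},$$
where $\chi$ is smooth, takes values in $[0,1]$, vanishes near $0$ and equals $1$ on $[1/4,\infty)$. Set
$$\mathcal L(s_1,\dots,s_K;z)=n^2B(z^0/n)+\sum_{i=1}^K\lambda^{2i}\ell_i(s_i;u_i,y_i,x_i),\qquad H_0=\min_{s_1,\dots,s_K}\mathcal L .$$
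Each $z^i$ occurs in at most two terms. So $\nabla_z\mathcal L$ is $L$-Lipschitz for an absolute constant $L\ge1$. The function $H_0$ is invariant under the natural action of $O(D)$ on vectors and tensors.

Solving $\mathcal L=0$ block by block shows that the zeros of $H_0$ are the points $\Gamma(s)$, $s\in\mathbb S$, given by
$$z^0=(ns,0),\qquad y_i=2n,\qquad x_{i,j}=\rho_j(2n)\phi_j(s).$$
We have $|\Gamma|\le2n$. The last output alone gives
$$|\Gamma(s)-\Gamma(s')|\ge cn\lambda^K\min\{1,Q\,\mathsf d(s,s')\},$$
where $\mathsf d$ is again the unscaled distance.

Let $\Gamma_0$ be $\Gamma$ with the components $z^i$, $i>K/10$, set to zero. It is $CnQ^{1/10}$-Lipschitz, and $H_0\circ\Gamma_0\le Cn\lambda^{K/5}$.

**The gradient inequality.** Suppose that $|z^0|/n$ is at most a fixed absolute constant. Let $\mathsf G$ be a convex combination of the gradients $\nabla_z\mathcal L$ at minimizers $(s_1,\dots,s_K)$. We claim that
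$$H_0(z)\le Cn|\mathsf G|^2.\tag{B.1}$$

The weights of the combination induce a measure $\pi_i$ on the minimizers of each block. Let $G_i,g_i,P_i$ be the corresponding quantities of Lemma A.1. Put $f_i=W(y_i)(\partial u_i/\partial\zeta_{i-1})^\top P_i$, and $f_{K+1}=P_{K+1}=0$. Then $|f_i|\le C|P_i|\le C$, and
$$\mathsf G^0=n\nabla B(z^0/n)+\lambda^2f_1,\qquad\lambda^{-i}\mathsf G^i=g_i+\lambda^2f_{i+1},\tag{B.2}$$
where $f_{i+1}$ is added to the $\zeta_i$ component. Until we fix $\lambda$, the constants do not depend on it. We assume $n\ge\lambda^{-4}$.

Let $I$ be the largest $i\in\{1,\dots,K\}$ with $|\mathsf G|\le\lambda^{i+3}$, and let $I=0$ if there is none. We show by induction that Lemma A.1(b) applies to the blocks $i\le I$. Write $h_i$ for the quantity $h$ of block $i$, and put $h_0=0$.

If $I\ge1$, then (B.2) gives $B\le C|\nabla B|^2\le C/n^2$. So $|\zeta_0|\in[n/2,2n]$, and we take $\vartheta_1=\zeta_0/|\zeta_0|$. For $i\ge2$, we take $\vartheta_i$ to be the point $s_0$ of block $i-1$, and the lemma gives $|\zeta_{i-1}|\in[n/2,2n]$.

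In both cases, $f_i$ is the component of $P_i$ orthogonal to $\zeta_{i-1}$, times a factor between $1/2$ and $6$. For $i\ge2$, the lemma and (B.2) give
$$|u_i-n\phi_0(\vartheta_i)|\le C|g_{i-1}|,\qquad|\Pi P_i|\le C|\Pi f_i|+Ch_{i-1}/n,$$
$$\lambda^2|\Pi f_i|\le\lambda^{1-i}|\mathsf G^{i-1}|+Ch_{i-1}/n.$$
For $i=1$ we have $u_1=n\phi_0(\vartheta_1)$, and the other two bounds hold because $\nabla_\zeta B$ is radial. Bounding $g_{i-1}$ and $g_i$ by (B.2), we obtain
$$h_i\le C\lambda^{-i-1}\big(|\mathsf G^{i-1}|+|\mathsf G^i|\big)+C\lambda^2\big(h_{i-1}+|P_i|+|P_{i+1}|\big).\tag{B.3}$$
For $i\le I$ the right side is at most $C\lambda^2$. This is below $\beta^{10}$ for small $\lambda$, which closes the induction.

The lemma now gives $|P_i|\le Ch_i$ for $i\le I$. The definition of $I$ gives $\lambda^{I+1}|P_{I+1}|\le\lambda^{-3}|\mathsf G|$. Multiply (B.3) by $\lambda^i$ and take $\ell^2$ norms. For $S^2=\sum_{i\le I}\lambda^{2i}h_i^2$, we get
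$$S\le C\lambda^{-2}|\mathsf G|+C\lambda S.$$
Fix $\lambda$ small enough to absorb the last term. Then $S\le C|\mathsf G|$, and also $|P_1|\le C|\mathsf G|$, including when $I=0$.

We can now bound the three parts of $H_0$. By Lemma A.1(b) and (B.2),
$$\sum_{i\le I}\lambda^{2i}G_i\le CnS^2\le Cn|\mathsf G|^2,\qquad n^2B\le C|n\nabla B|^2\le C|\mathsf G|^2.$$
By Lemma A.1(a), (B.2) and the definition of $I$,
$$\sum_{I<i\le K}\lambda^{2i}G_i\le Cn\sum_{I<i\le K}\big(\lambda^{2i}+|\mathsf G^i|^2\big)\le Cn|\mathsf G|^2 .$$
This proves (B.1).

**Smoothing.** Define
$$H(z)=\max_{z'}\big\{H_0(z')-L|z-z'|^2\big\}.$$
The function $H_0-\frac L2|\cdot|^2$ is concave, so the maximum is attained. The function $H$ is invariant. Applying (2.1) to each $\mathcal L$ gives $H_0\le H\le2H_0$, so $H$ has the same zeros as $H_0$.

The function $H+L|z|^2$ is a supremum of affine functions, hence convex. The function $H-L|z|^2$ is concave, because it is the maximum over $z'$ of the jointly concave expression
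$$H_0(z')-\tfrac L2|z'|^2-\tfrac L2|z'-2z|^2.$$
So $H$ has a $2L$-Lipschitz gradient, and $\nabla H(z)=2L(z'-z)$ at the maximizer $z'$.

By the first-order condition for $z'$, this vector is a convex combination $\mathsf G$ of the gradients of $\mathcal L$ at the minimizers for $z'$. By (B.2), $|\mathsf G^0|\le Cn$ always. Thus $|z|\le160n$ implies $|z'^0|\le Cn$, and (B.1) yields
$$H(z)\le H_0(z')\le Cn|\nabla H(z)|^2 .$$

Finally, replace $H(z)$ by $H(40nz)/(2L(40n)^2)$, and divide $\Gamma$ and $\Gamma_0$ by $40n$. This gives (i)–(iii). ∎
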